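\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\prox}{{\rm prox}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The BFGS Method on the Nonsymmetric Proximal Gradient Residual:\\
Sharp Rate and Step-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse estimation problems are often solved by applying BFGS-type updates to the fixed-point residual of the proximal gradient method. The BFGS matrices are symmetric, but the Jacobian of the residual is not. In this paper, we determine the effect of this mismatch near a nondegenerate solution. Let $\nu$ be the proximal step size, and let the Hessian of the loss have its eigenvalues in $[\mu,L]$. With exact line search, the worst-case local rate is exactly $\sqrt{\nu}(\sqrt L-\sqrt\mu)$. Thus the method converges locally for every condition number if and only if $\nu\le 1/L$, and its rate at $\nu=1/L$ is $1-\sqrt{\mu/L}$. With unit steps, we prove local convergence for $\nu\le0.7/L$, at a rate that is sharp to leading order. In two variables, asymmetry accelerates the unit-step method: on a nonsymmetric positive definite linear system, almost every run converges with order $1+\sqrt2$.
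\end{abstract}

\section{Introduction}
Many estimators in statistics and machine learning, including the lasso and the group lasso, are solutions of
\begin{align}\label{eq:problem}
\min_{x\in\R^n} f(x)+g(x),
\end{align}
where the loss $f$ is smooth and strongly convex and the regularizer $g$ is proper, closed and convex. For each $\nu>0$, the solution $x^*$ is the unique zero of the residual
\[
F_\nu(x):=x-\prox_{\nu g}(x-\nu\nabla f(x)).
\]
It is therefore natural to solve $F_\nu(x)=0$ by a quasi-Newton method.

The BFGS formula can be used for this purpose in two ways. \citet{shimmura} use it only to approximate $\nabla^2f$, and they differentiate the proximal map exactly; see also \citet{ouyang}. In contrast, \citet{xiao}, \citet{panoc} and \citet{zerofpr} apply BFGS or its limited-memory version directly to $F_\nu$, which requires no derivative of the proximal map. Shimmura and Suzuki motivate their method by observing that the direct approach fits a symmetric matrix to a nonsymmetric Jacobian and comes with no convergence rate. They also stress that their own methods allow every $\nu>0$. These remarks lead to the question of this paper: \emph{how much does the direct approach lose through the asymmetry, and how does the loss depend on $\nu$?}

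Existing theory does not answer this question. The classical local analysis of BFGS assumes a symmetric Jacobian \citep{bdm,byrd}. Without symmetry, convergence has been obtained from safeguards that work for very general directions, such as projection steps \citep{zhou,xiao} or a line search on the forward--backward envelope \citep{panoc,zerofpr}. Fast rates for the latter methods, including the recent method of \citet{bodard}, are conditional on a property of the directions such as the Dennis--Mor\'e condition. \citet{zerofpr} verify this condition for a nonsymmetric Broyden update, and they observe that BFGS works well in practice although the symmetric theory does not apply. \citet[Section III-C]{panoc} name BFGS among the updates that satisfy the condition, but we will see that it can fail for a lasso problem in two variables. We know of no earlier rate for the BFGS iteration itself on a nonsymmetric system.

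Our results are expressed through the half-angle $\alpha$ of the smallest sector that contains the numerical range of the Jacobian. We prove the following.
\begin{enumerate}
\item[(1)] For any smooth system with $\alpha<\pi/6$, BFGS with exact line search converges locally with rate $2\sin\alpha$, whatever the initial matrix. With unit steps, the rate is at most $2\sin\alpha\,(1+O(\alpha^2))$.
\item[(2)] The rate $2\sin\alpha$ is attained for every nonsymmetric Jacobian, by both step rules.
\item[(3)] For $F_\nu$, the worst value of $2\sin\alpha$ is $\sqrt\nu(\sqrt L-\sqrt\mu)$, where $\mu$ and $L$ bound the eigenvalues of $\nabla^2f(x^*)$. The critical angle $\pi/6$ thus corresponds exactly to the usual step size $\nu=1/L$.
\item[(4)] For linear systems in two variables with $0<\alpha<\pi/2$, almost every unit-step run converges with order $1+\sqrt2$. For $\alpha=0$, the order is only one.
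\end{enumerate}
The upper bounds use the trace and determinant technique of \citet{powell76} and \citet{byrd}. The runs in (2) are spirals, similar to those found by \citet{lewis} for BFGS on the Euclidean norm.

Section \ref{sec:background} gives the background. Section \ref{sec:method} describes the method and states the upper bounds. Section \ref{sec:lower} gives the lower bounds and the threshold for $\nu$. Section \ref{sec:plane} treats unit steps in two variables, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Background}\label{sec:background}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The symbols $\preceq$ and $\succ$ are used only for symmetric matrices.

\subsection{Jacobian of the Residual}
\begin{assumption}\label{as:main}
The function $f$ is $C^2$ near $x^*$, the matrix $H:=\nabla^2f(x^*)$ satisfies $\mu I\preceq H\preceq LI$ with $\mu>0$, and $\prox_{\nu g}$ is $C^1$ near $x^*-\nu\nabla f(x^*)$.
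\end{assumption}
For $g(x)=\lambda\sum_j\|x_{I_j}\|$ with disjoint groups, which includes $L_1$ regularization, the last condition holds if $\|\nabla f(x^*)_{I_j}\|<\lambda$ whenever $x^*_{I_j}=0$. Under Assumption \ref{as:main}, $F_\nu$ is $C^1$ near $x^*$, and its Jacobian at $x^*$ is
\begin{align}\label{eq:U}
U=I-V(I-\nu H).
\end{align}
Here $V$ is the Jacobian of the proximal map. It is symmetric and satisfies $O\preceq V\preceq I$ \citep[Theorem 3.2]{stella}.

\subsection{Asymmetry of a Matrix}
We call $U\in\R^{n\times n}$ \emph{positive definite} if $U_s:=(U+U^T)/2\succ O$. We then write $U_a:=U-U_s$ and $\|x\|_U:=(x^TUx)^{1/2}$.

\begin{definition}
The angle and the asymmetry of a positive definite matrix $U$ are
\[
\alpha(U):=\max_{z\in{\mathbb C}^n\setminus\{0\}}|\arg (\bar z^TUz)|\in[0,\pi/2),\qquad
\sigma(U):=2\sin\alpha(U)\in[0,2).
\]
\end{definition}
The angle is invariant under congruence $U\mapsto P^TUP$. It satisfies $\tan\alpha(U)=\|U_s^{-1/2}U_aU_s^{-1/2}\|$, so it vanishes exactly for symmetric $U$. Replacing $z$ by $Uz$ shows that $\alpha(U^{-1})=\alpha(U)$. By the matrix of $U$ in a basis $(p_i)$, we always mean $(p_i^TUp_j)_{i,j}$.

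\begin{lemma}\label{lem:normal}
{\rm(i)} If $A\succ O$ and $\|A^{-1/2}E\|<2$, then $\left(\begin{smallmatrix}A&E\\O&I\end{smallmatrix}\right)$ is positive definite and has asymmetry $\|A^{-1/2}E\|$.

{\rm(ii)} Let $U$ be positive definite and $n\ge2$. In some basis, the matrix of $U$ is upper triangular with unit diagonal and $(1,2)$ entry $\sigma(U)$. If $n=2$, the direction of the first basis vector can be prescribed.
\end{lemma}
\begin{proof}
(i) By congruence, we may take $A=I$. For unit vectors $z=(z_1,z_2)$, the values $1+\bar z_1^TEz_2$ fill the disc with center $1$ and radius $\|E\|/2$. Hence $\sin\alpha=\|E\|/2$.

(ii) We may take $U_s=I$. By the real normal form of the skew matrix $U_a$, there is a plane on which the restriction of $U$ has angle $\alpha(U)$. Extend a basis of this plane to a basis of $\R^n$, and apply the Gram--Schmidt process to obtain $p_j^TUp_j=1$ and $p_j^TUp_i=0$ for $i<j$. By (i), $p_1^TUp_2=\pm\sigma(U)$. Change the sign of $p_2$ if necessary.
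\end{proof}

\section{Residual BFGS Method}\label{sec:method}
\subsection{Procedure}
Algorithm \ref{alg:bfgs} is stated for a general map $F:\R^n\to\R^n$. For problem (\ref{eq:problem}), we take $F=F_\nu$.

\begin{algorithm}[h]
\caption{(Residual BFGS Method) input: $x^{(1)}$ and $B^{(1)}\succ O$}\label{alg:bfgs}
For $k=1,2,\ldots$, stop if $r^{(k)}:=F(x^{(k)})$ is zero, and otherwise do the following.
\begin{enumerate}
\item (Direction) $d^{(k)}:=-(B^{(k)})^{-1}r^{(k)}$.
\item (Step) Choose $t_k>0$, and set $s^{(k)}:=t_kd^{(k)}$ and $x^{(k+1)}:=x^{(k)}+s^{(k)}$.
\item (Matrix) With $y^{(k)}:=r^{(k+1)}-r^{(k)}$, set
\[
B^{(k+1)}:=B^{(k)}-\frac{B^{(k)}s^{(k)}(s^{(k)})^TB^{(k)}}{(s^{(k)})^TB^{(k)}s^{(k)}}+\frac{y^{(k)}(y^{(k)})^T}{(s^{(k)})^Ty^{(k)}}.
\]
\end{enumerate}
\end{algorithm}

We consider two step rules. The \emph{unit step} is $t_k=1$. The \emph{line search with tolerance} $\eta\in[0,1)$ takes any $t_k$ in the first connected component of
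\[
\left\{t>0\;\middle|\; |(d^{(k)})^TF(x^{(k)}+td^{(k)})|\le\eta\,|(d^{(k)})^Tr^{(k)}|\right\}.
\]
This is the curvature part of the strong Wolfe conditions, and it makes sense even if $F$ is not a gradient. We call the search \emph{exact} if $\eta=0$. For the lasso, $F_\nu(x+td)$ is piecewise affine in $t$, and the exact search needs only the one matrix--vector product $Hd$.

Both rules are invariant under the change of basis
\begin{align}\label{eq:change}
x=P\tilde x,\qquad \tilde r=P^Tr,\qquad \tilde B=P^TBP,
\end{align}
which replaces the Jacobian $U$ by $P^TUP$. A run that stops is continued as a constant sequence.

\begin{definition}
Algorithm \ref{alg:bfgs} converges locally with rate $\rho<1$ if, for every $B^{(1)}\succ O$, there are $\epsilon,C_0>0$ such that every run with $\|x^{(1)}-x^*\|<\epsilon$ is well defined and satisfies
\[
\sup_k\|x^{(k)}-x^*\|\le C_0\|x^{(1)}-x^*\|,\qquad
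\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le\rho .
\]
\end{definition}

\subsection{Asymmetry of the Residual}
Throughout the paper, let
\[
\bar\sigma:=\sqrt\nu\,(\sqrt L-\sqrt\mu).
\]
The next result shows that $L_1$ regularization is the worst case.

\begin{proposition}\label{prop:angle}
Suppose that Assumption \ref{as:main} holds and $\bar\sigma<2$. Then the matrix {\rm(\ref{eq:U})} is positive definite and $\sigma(U)\le\bar\sigma$. If $g=\lambda\|\cdot\|_1$, and $\mathcal I$ and $\mathcal O$ are the support of $x^*$ and its complement, then
\[
\sigma(U)=\sqrt\nu\,\|H_{\mathcal I\mathcal I}^{-1/2}H_{\mathcal I\mathcal O}\|.
\]
Moreover, some lasso problem in two variables has $\sigma(U)=\bar\sigma$.
\end{proposition}
\begin{proof}
First let $V$ be an orthogonal projection, as it is for $L_1$ regularization. If $V=O$ or $V=I$, then $U\succ O$ is symmetric. Otherwise, in an orthonormal basis with $V=\diag(I,O)$, we have $U=\left(\begin{smallmatrix}\nu H_{11}&\nu H_{12}\\O&I\end{smallmatrix}\right)$. The upper left block of $H^2\preceq(L+\mu)H-L\mu I$ gives
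\[
H_{12}H_{12}^T\preceq(\sqrt L-\sqrt\mu)^2H_{11}-(H_{11}-\sqrt{L\mu}\,I)^2\preceq(\sqrt L-\sqrt\mu)^2H_{11}.
\]
By Lemma \ref{lem:normal}(i), $\sigma(U)=\sqrt\nu\|H_{11}^{-1/2}H_{12}\|\le\bar\sigma$.

A general $V$ is a convex combination of orthogonal projections. The number $\bar z^TUz$ is affine in $V$, and the sector $\{\zeta\ne0\mid|\arg\zeta|\le\arcsin(\bar\sigma/2)\}$ is convex. This proves the bound for all $V$.

For the last claim, take $x^*=(1,0)^T$, $g=\lambda\|\cdot\|_1$ and $f(x)=\frac12(x-x^*)^TH(x-x^*)-\lambda x_1$, where
\[
H_{11}=\sqrt{L\mu},\qquad H_{22}=L+\mu-\sqrt{L\mu},\qquad H_{12}=(L\mu)^{1/4}(\sqrt L-\sqrt\mu).
\]
Then $H$ has trace $L+\mu$ and determinant $L\mu$, and $\nabla f(x^*)=(-\lambda,0)^T$. Hence $x^*$ is the solution, Assumption \ref{as:main} holds, and $\sigma(U)=\bar\sigma$.
\end{proof}
The bound on $H_{12}$ is a standard Kantorovich-type inequality. The limiting case $\mu=0$, $\nu L=1$ corresponds to the known fact that the numerical range of a product of two orthogonal projections lies in a sector with vertex $1$ and half-angle $\pi/6$; see \citet{klaja}.

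\subsection{Convergence}
We define the increasing function
\[
\rho_1(\sigma):=\sigma\,\frac{\sqrt{1-\sigma^2/12}}{1-\sigma^2/4},\qquad 0\le\sigma<2.
\]
It satisfies $\sigma\le\rho_1(\sigma)=\sigma+O(\sigma^3)$, and $\rho_1(\sigma)<1$ for $\sigma^2\le0.7$. The following theorem is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $F$ be $C^1$ near a zero $x^*$, and let its Jacobian at $x^*$ be positive definite with asymmetry $\sigma$.
\begin{enumerate}
\item[\rm(i)] If $\sigma+\eta<1$, then Algorithm \ref{alg:bfgs} with the line search of tolerance $\eta$ converges locally with rate $\sigma+\eta$.
\item[\rm(ii)] If $\rho_1(\sigma)<1$, then Algorithm \ref{alg:bfgs} with unit steps converges locally with rate $\rho_1(\sigma)$.
\end{enumerate}
\end{theorem}

The matrix $B^{(1)}$ need not be close to the Jacobian. For $F_\nu$ with $\nu=1/L$, the exact search has rate $1-\sqrt{\mu/L}$, whereas the proximal gradient method has worst-case rate $1-\mu/L$. Decreasing $\nu$ improves the bound. For example, $\nu=1/(4L)$ gives a rate below $1/2$ for every condition number. These rates are asymptotic, and the constants $\epsilon$ and $C_0$ depend on the problem and on $B^{(1)}$.

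\section{Sharpness}\label{sec:lower}
\subsection{Linear Systems}
For a lasso problem that satisfies Assumption \ref{as:main}, $F_\nu$ is affine near $x^*$. We therefore study
\begin{align}\label{eq:linear}
F(x)=U(x-x^*),\qquad U\text{ positive definite},\qquad \sigma:=\sigma(U)>0.
\end{align}
For this map, scaling $x^{(1)}-x^*$ scales all errors and leaves all $B^{(k)}$ unchanged. Hence every bounded run can be moved into any neighborhood of $x^*$. The following theorem is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Apply Algorithm \ref{alg:bfgs} to {\rm(\ref{eq:linear})}.
\begin{enumerate}
\item[\rm(i)] For some pair $(x^{(1)},B^{(1)})$, the exact search always returns $t_k=1$, and $\|s^{(k+1)}\|_U=\sigma\|s^{(k)}\|_U>0$ for all $k$.
\item[\rm(ii)] For every $\epsilon>0$, there is a nonempty open set of pairs $(x^{(1)},B^{(1)})$ for which, with the exact search, $\|s^{(k+1)}\|_U/\|s^{(k)}\|_U$ tends to a limit greater than $\sigma-\epsilon$.
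\item[\rm(iii)] If $n=2$, every run with the exact search and $x^{(2)}\ne x^*$ satisfies $\|s^{(k+1)}\|_U=\sigma\|s^{(k)}\|_U>0$ for $k\ge2$. This remains true for any update that gives $B^{(k+1)}\succ O$ and $B^{(k+1)}s^{(k)}=y^{(k)}$, such as L-BFGS.
\end{enumerate}
\end{theorem}

For $\sigma<1$, the run in (i) has unit steps and converges only linearly, so it violates the Dennis--Mor\'e condition. By Proposition \ref{prop:angle}, such a run exists for every lasso problem that satisfies Assumption \ref{as:main} with $\nu\le1/L$ and $H_{\mathcal I\mathcal O}\ne O$.

\subsection{Threshold for the Step Size}
\begin{corollary}\label{cor:main}
Fix $\nu>0$ and $0<\mu\le L$, and apply Algorithm \ref{alg:bfgs} to $F_\nu$ for the class of problems that satisfy Assumption \ref{as:main}.
\begin{enumerate}
\item[\rm(i)] With the exact search, the method converges locally on the whole class if and only if $\bar\sigma<1$. In that case, the smallest rate valid for the class is $\bar\sigma$. In particular, local convergence holds for every $\mu\in(0,L]$ if and only if $\nu\le1/L$.
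\item[\rm(ii)] With unit steps, the method converges locally on the whole class if $\bar\sigma^2\le0.7$, and in particular if $\nu\le0.7/L$. The smallest valid rate then lies in $[\bar\sigma,\rho_1(\bar\sigma)]$. If $\bar\sigma\ge1$, local convergence fails for some problem in the class.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Proposition \ref{prop:angle} and Theorem \ref{thm:upper}. If $0<\bar\sigma<1$, apply Theorem \ref{thm:lower}(i) to the lasso problem with $\sigma(U)=\bar\sigma$. After scaling, this gives runs that start arbitrarily close to $x^*$ and have rate $\bar\sigma$ under both step rules.

If $\bar\sigma\ge1$, choose $\mu'\in[\mu,L)$ with $\sqrt\nu(\sqrt L-\sqrt{\mu'})=1$, and take the extremal lasso problem for $(\mu',L)$. If the method converged locally, a sufficiently small copy of the run in Theorem \ref{thm:lower}(i) would stay where $F_\nu$ is affine and would converge. This is impossible because $\|s^{(k)}\|_U$ is a positive constant.
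\end{proof}
For the last problem, Theorem \ref{thm:lower}(iii) gives more. A convergent run with the exact search eventually stays where $F_\nu$ is affine, so no such run converges to $x^*$ unless it stops after finitely many steps.

\section{Unit Steps in Two Variables}\label{sec:plane}
In two variables, the exact search forces the linear rate $\sigma$. With unit steps, the spiral of Theorem \ref{thm:lower}(i) is unstable, and the runs that leave it converge faster than quadratically. The following theorem is proved in Appendix \ref{app:plane}.

\begin{theorem}\label{thm:plane}
Apply Algorithm \ref{alg:bfgs} with unit steps to {\rm(\ref{eq:linear})} with $n=2$. Every run satisfies one of the following:
\begin{enumerate}
\item[\rm(a)] it stops at $x^*$ after finitely many steps;
\item[\rm(b)] $\|s^{(k+1)}\|_U/\|s^{(k)}\|_U\to\sigma$;
\item[\rm(c)] it converges Q-superlinearly to $x^*$, and
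\[
\lim_{k\to\infty}\frac{\log\|x^{(k+1)}-x^*\|}{\log\|x^{(k)}-x^*\|}=1+\sqrt2 .
\]
\end{enumerate}
Case {\rm(c)} holds for Lebesgue almost every pair $(x^{(1)},B^{(1)})$.
\end{theorem}

The theorem includes the range $1<\sigma<2$, in which the exact search diverges. The asymmetry is needed for the high order. For symmetric $U$, the setting of \citet{powell86}, every run that does not stop has error $\exp(-\Theta(k^2))$. We check this at the end of Appendix \ref{app:plane}.

\section{Conclusions}\label{sec:conclusion}
We have measured the cost of applying a symmetric update to the proximal gradient residual. The concern of \citet{shimmura} is justified: superlinear convergence can be lost for every nonsymmetric Jacobian, and the direct method does not allow arbitrary $\nu$. With the exact search, however, it converges locally in the whole range $\nu\le1/L$, with the sharp rate $\sqrt\nu(\sqrt L-\sqrt\mu)$.

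For unit steps, we have only located the threshold between $0.7/L$ and $1/L$, and we do not know the behavior of a typical run when $n\ge3$. Our results for $F_\nu$ are local and exclude degenerate solutions. The upper bounds do not cover limited-memory updates.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
In the appendices, we often omit the index $k$ and mark the next iteration by $+$. Let $\rho(\beta):=2\sin\beta+\eta$ for the line search and $\rho(\beta):=\rho_1(2\sin\beta)$ for unit steps.

\begin{lemma}\label{lem:potential}
Let $0<\beta<\pi/6$ and $\rho:=\rho(\beta)<1$. There are $\gamma_1,\gamma_2>0$, depending only on $\beta$ and the step rule, such that
\[
\Phi(r,B):=\|r\|^2\,e^{\gamma_1\tr B}\,(\det B)^{-\gamma_2}
\]
satisfies $\Phi(r_+,B_+)\le\rho^2\Phi(r,B)$ in every iteration with
\begin{align}\label{eq:pair}
\|y\|^2\le s^Ty,\qquad \cos^2\beta\,\|s\|^2\le s^Ty .
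\end{align}
\end{lemma}
\begin{proof}
Let $\theta\in[0,\pi/2)$ be the angle between $s$ and $-r$, which is also the angle between $s$ and $Bs$. Put
\[
p:=\frac{s^Ty}{-s^Tr},\qquad q:=\frac{s^TBs}{s^Ty},\qquad \xi:=q\,\frac{\cos^2\beta}{\cos^2\theta}.
\]
By (\ref{eq:pair}), $\|Bs\|^2/s^TBs=q\,s^Ty/(\|s\|^2\cos^2\theta)\ge\xi$. The trace and determinant formulas for BFGS therefore give
\[
\tr B_+=\tr B+\frac{\|y\|^2}{s^Ty}-\frac{\|Bs\|^2}{s^TBs}\le\tr B+1-\xi,\qquad \det B_+=\frac{\det B}{q}.
\]
Hence it suffices to prove
\begin{align}\label{eq:goal}
\|r_+\|^2/\|r\|^2\le\rho^2e^{\gamma_1(\xi-1)}q^{-\gamma_2}.
\end{align}
The product of the inequalities (\ref{eq:pair}) shows that the angle between $s$ and $y$ is at most $\beta$. Splitting $r_+=r+y$ into components parallel and orthogonal to $s$, we obtain
\begin{align}\label{eq:split}
\|r_+\|^2/\|r\|^2\le\cos^2\theta\left[(p-1)^2+(\tan\theta+p\tan\beta)^2\right].
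\end{align}

\emph{Line search.} Here $|p-1|\le\eta$. Let $z:=\cos^2\theta/\cos^2\beta=q/\xi$. The bracket in (\ref{eq:split}) is the squared length of $(0,\tan\theta+\tan\beta)+(p-1)(1,\tan\beta)$, so
\[
\|r_+\|/\|r\|\le\sin\theta+(\sin\beta+\eta)\sqrt z .
\]
We apply the Cauchy--Schwarz inequality with the weights $\sin\beta$ and $\sin\beta+\eta$, whose sum is $\rho$. Since $\sin^2\theta=1-z+z\sin^2\beta$,
\[
\frac{\|r_+\|^2}{\|r\|^2}\le\rho\left[\frac{\sin^2\theta}{\sin\beta}+(\sin\beta+\eta)z\right]=\rho^2\,[1+\gamma(1-z)],\qquad \gamma:=\frac1{\rho\sin\beta}-1>0.
\]
Finally, $1+\gamma(1-z)\le e^{\gamma(1-z)}\le z^{-\gamma}\le e^{\gamma(\xi-1)}q^{-\gamma}$. This proves (\ref{eq:goal}) with $\gamma_1=\gamma_2=\gamma$.

\emph{Unit steps.} Here $p=1/q$. Let $S:=\sin^2\beta$, $C:=\cos^2\beta$ and $w:=Cq\tan^2\theta$, so that $\xi=Cq+w$. Then (\ref{eq:split}) becomes
\[
\frac{\|r_+\|^2}{\|r\|^2}\le\frac{R}{q\xi},\qquad R:=C(q-1)^2+(\sqrt{qw}+\sqrt S)^2 .
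\]
The Cauchy--Schwarz inequality with the weights $q/2$ and $(q+2)/6$, whose sum is $(2q+1)/3$, gives
\begin{align}\label{eq:R1}
\frac{3R}{2q+1}\le\frac{3C(q-1)^2}{2q+1}+2w+\frac{6S}{q+2}.
\end{align}
Consider the function
\[
h(q):=C\left[q-1-\log q-\frac{3(q-1)^2}{2(2q+1)}\right]+S\left[1-\frac{\log q}3-\frac3{q+2}\right].
\]
It satisfies $h(1)=0$ and
\[
h'(q)=\frac{q-1}{q}\left[C\,\frac{(q-1)^2}{(2q+1)^2}+S\,\frac{4-q}{3(q+2)^2}\right].
\]
The last bracket is nonnegative for $q\le4$, and it is at least $C/9-S/18>0$ for $q\ge4$. Thus $h\ge0$. We add $2h(q)$ to the right side of (\ref{eq:R1}) and use $a+u\le ae^{u/a}$ for $a>0$:
\[
\frac{3R}{2q+1}\le4S+2(\xi-1)-\left(2C+\frac{2S}3\right)\log q\le 4S\,e^{(\xi-1)/(2S)}\,q^{-C/(2S)-1/6}.
\]
Moreover, $\xi\ge Cq$ implies
\[
\frac{2q+1}{3q\xi}\le\frac{2\xi+C}{3C^2q^2}\le\frac{2+C}{3C^2}\,e^{2(\xi-1)/(2+C)}\,q^{-2}.
\]
The product of the last two estimates is (\ref{eq:goal}), because $4S(2+C)/(3C^2)=\rho_1(2\sin\beta)^2$.
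\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $U$ be the Jacobian at $x^*$ and $\alpha:=\alpha(U)$. In both cases $\sigma<1$, so there is $\beta\in(\alpha,\pi/6)$ with $\rho(\beta)<1$.

By a change of basis (\ref{eq:change}), we may assume that $U^{-1}=I+K$ with $K$ skew. Then $\|K\|=\tan\alpha$. If $y=Us$, then $s=y+Ky$ with $Ky\perp y$, and so $s^Ty=\|y\|^2\ge\cos^2\alpha\,\|s\|^2$. A further scalar change of basis multiplies $U$ by a number slightly less than one. After this change, both inequalities (\ref{eq:pair}) are strict for $y=Us$ and $s\ne0$. By compactness, there is $\delta>0$ such that they hold whenever $\|y-Us\|\le\delta\|s\|$.

Choose a closed ball $\Omega$ centered at $x^*$ on which $E(x):=F(x)-U(x-x^*)$ is $\delta$-Lipschitz, and let $\Pi$ be the projection onto $\Omega$. The map $\hat F(x):=U(x-x^*)+E(\Pi x)$ equals $F$ on $\Omega$, and all of its secant pairs satisfy (\ref{eq:pair}). In particular,
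\[
\cos^2\beta\,\|x-x^*\|\le\|\hat F(x)\|\le\|x-x^*\|.
\]
Also, $t\mapsto d^T\hat F(x+td)$ increases strictly to infinity, so the admissible steps of the line search form a nonempty compact interval. Thus Algorithm \ref{alg:bfgs} is well defined for $\hat F$.

Since $\inf_{\lambda>0}e^{\gamma_1\lambda}\lambda^{-\gamma_2}>0$, the quotient $\Phi(r,B)/\|r\|^2$ is bounded away from zero. By Lemma \ref{lem:potential}, every run for $\hat F$ satisfies
\[
\|x^{(k)}-x^*\|\le C_0\,\rho(\beta)^{k-1}\|x^{(1)}-x^*\|,
\]
where $C_0$ depends on $B^{(1)}$ but not on $x^{(1)}$ or on the chosen steps. If $x^{(1)}$ is close enough to $x^*$, all these runs stay in the interior of $\Omega$. Then $F$ and $\hat F$ agree on each search ray until beyond the last admissible step, so the two maps have the same runs.

Finally, take any $\beta'\in(\alpha,\beta)$. A tail of the run lies in the neighborhood constructed as above for $\beta'$. Lemma \ref{lem:potential}, applied to this tail in the corresponding basis, gives $\limsup_k\|x^{(k)}-x^*\|^{1/k}\le\rho(\beta')$. Letting $\beta'\downarrow\alpha$ completes the proof.
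\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}[Proof of {\rm(i)} and {\rm(ii)}]
Call a basis $(e,v,w_1,\ldots,w_{n-2})$ \emph{adapted} to an iteration if it is $B$-orthonormal, $d=\ell v$ with $\ell>0$, and the matrix of $U$ has the form
\[
W=\begin{pmatrix}1&\chi&a^T\\0&p&b^T\\0&c&D\end{pmatrix},\qquad\chi>0 .
\]
In such a basis, $B=I$ and $r=-\ell v$. The exact search gives $t=1/p$, and
\[
\|s\|_U=\frac{\ell}{\sqrt p},\qquad r_+=\frac\ell p\,(\chi,0,c),\qquad B_+=I-vv^T+\frac{(Wv)(Wv)^T}{p}.
\]
The vectors $v/\sqrt p$, $\;\chi v/p-e$, $\;w_j-c_jv/p$ form a $B_+$-orthonormal basis, since all but the first are orthogonal to $Wv$. In this basis, $d_+=(\ell/p)(0,\chi,-c)$, and the matrix of $U$ is
\[
\begin{pmatrix}1&\chi/\sqrt p&(b-c)^T/\sqrt p\\0&1&(\chi b/p-a)^T\\0&0&D-cb^T/p\end{pmatrix}.
\]
We obtain an adapted basis for the next iteration by applying to the last $n-1$ vectors the plane rotation whose first column is $(\chi,-c)/\sqrt{\chi^2+\|c\|^2}$. This rotation equals
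$\left(\begin{smallmatrix}1&c^T/\chi\\-c/\chi&I\end{smallmatrix}\right)+O(\|c\|^2)$. Therefore,
\begin{align}
\chi_+&=\chi/\sqrt p+O(\|c\|),& p_+&=1+O(\|c\|),\nonumber\\
D_+&=D+O(\|c\|),& c_+&=(I-D)c/\chi+O(\|c\|^2),\label{eq:recur}
\end{align}
and $\ell_+=\ell\sqrt{\chi^2+\|c\|^2}/p$ gives
\begin{align}\label{eq:ratio}
\frac{\|s_+\|_U^2}{\|s\|_U^2}=\frac{\chi^2+\|c\|^2}{p\,p_+}.
\end{align}
The inequality $|u^TUu'|\le(1+\tan\alpha(U))\|u\|_U\|u'\|_U$ bounds $a$ and $b$ in terms of $p$ and $D$. Hence the constants in (\ref{eq:recur}) are uniform when $(\chi,p,c,D)$ lies in a compact set on which $\chi,p>0$.

By Lemma \ref{lem:normal}(ii), there is a basis with $(\chi,p,c,D)=(\sigma,1,0,D_0)$, where $I-D_0$ is nilpotent. In this basis, take $B^{(1)}=I$ and $r^{(1)}=-v$. By (\ref{eq:recur}), the same four values occur in every iteration. Thus $t_k=1$, and (\ref{eq:ratio}) proves (i).

For (ii), choose a norm $|\cdot|$ on $\R^{n-2}$ in which the nilpotent matrix $I-D_0$ has operator norm at most $\sigma/4$. By (\ref{eq:recur}), there is a compact neighborhood $\mathcal N$ of $(\sigma,1,0,D_0)$ on which $|c_+|\le|c|/2$. Start from a pair close to the one in (i). After one exact step, we have $B^{(2)}s^{(1)}=Us^{(1)}$ and $(d^{(2)})^TB^{(2)}s^{(1)}=0$. Hence $B^{(2)}$-orthonormalization of $s^{(1)},d^{(2)},w_1,\ldots,w_{n-2}$ gives an adapted basis. For any $\delta>0$, continuity gives an open set of initial pairs for which the resulting $(\chi,p,c,D)$ is within $\delta$ of $(\sigma,1,0,D_0)$.

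As long as the run stays in $\mathcal N$, both $c$ and $p-1$ are $O(2^{-k}\delta)$ in iteration $k$. By (\ref{eq:recur}), the total variations of $\chi$ and $D$ are then $O(\delta)$. For small $\delta$, induction shows that the run never leaves $\mathcal N$. Thus $\chi$ converges to $\sigma+O(\delta)$, and (\ref{eq:ratio}) proves (ii).
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
Let $k\ge2$. By Lemma \ref{lem:normal}(ii), there is a basis $(e,v)$ with $e$ parallel to $s^{(k-1)}$ in which
\begin{align}\label{eq:frame}
U=\begin{pmatrix}1&\sigma\\0&1\end{pmatrix},\qquad B^{(k)}=\begin{pmatrix}1&0\\0&m\end{pmatrix},\quad m>0.
\end{align}
The form of $B^{(k)}$ follows from its symmetry and the secant equation $B^{(k)}e=Ue$. The preceding search was exact, so $r^{(k)}=(0,-\ell)$ for some $\ell$. If $\ell\ne0$, then $s^{(k)}=(0,\ell)$ and $r^{(k+1)}=(\sigma\ell,0)$. The next basis is $e_+=(0,1)$, $v_+=(-1,\sigma)$, in which $r^{(k+1)}=(0,-\sigma\ell)$. Since $\|s^{(k)}\|_U=|\ell|$, the claim follows.
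\end{proof}

\section{Proof of Theorem \ref{thm:plane}}\label{app:plane}
\begin{proof}
Consider a run that does not stop. For $k\ge2$, we use the basis (\ref{eq:frame}), which is unique up to a common sign. If $s$ were parallel to $e$, then $r_+=(U-B)s=0$. Hence $s=\ell(u,1)$ with $\ell\ne0$, and
\begin{align}\label{eq:rplus}
r_+=\ell(\sigma,1-m),\qquad\|s\|_U^2=\ell^2\Delta,\qquad\Delta:=u^2+\sigma u+1 .
\end{align}
The next basis is $e_+=(u,1)/\sqrt\Delta$, $v_+=(-1,u+\sigma)/\sqrt\Delta$, and this change of basis has determinant one. The determinant formula for BFGS and the equation $B_+s_+=-r_+$ give
\begin{align}\label{eq:map}
m_+=\frac{m\Delta}{u^2+m},\qquad
\ell_+(u_+,m_+)=\frac{\ell}{\sqrt\Delta}\,\bigl(m-1-\sigma u,\;\sigma m+(m-1)u\bigr).
\end{align}
Define $\tau:=1+(m-1)u/(\sigma m)$. Since $\ell_+\ne0$, we have $\tau\ne0$. From (\ref{eq:map}),
\begin{align}\label{eq:three}
m_+-1=\frac{\sigma m\tau u}{u^2+m},\qquad
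\frac{u_+}{m_+}=\frac{m-1-\sigma u}{\sigma m\tau},\qquad
\kappa:=\frac{\|s_+\|_U}{\|s\|_U}=\frac{\sigma m|\tau|\sqrt{\Delta_+}}{m_+\Delta}.
\end{align}
The product of the first two formulas yields the key identity
\begin{align}\label{eq:tau}
\tau_+=1+\frac{u(m-1-\sigma u)}{\sigma(u^2+m)}=\frac{m}{u^2+m}\,\tau .
\end{align}
Thus $\tau_k$ has constant sign and nonincreasing modulus, so it has a limit $\tau_\infty$. Moreover, $m_+-1=\sigma u\tau_+$ and $u^2\tau_+=m(\tau-\tau_+)$, so that
\[
(m_+-1)^2=\sigma^2m\,\tau_+(\tau-\tau_+).
\]
Hence $|m_{k+1}-1|=o(\sqrt{m_k})$. It follows that $m_k$ is bounded, and then that $m_k\to1$.

\emph{The case $\tau_\infty\ne0$.} Here $u_k=(m_{k+1}-1)/(\sigma\tau_{k+1})\to0$, and therefore $\tau_k\to1$. By (\ref{eq:three}), $\kappa_k\to\sigma$, which is (b).

\emph{The case $\tau_\infty=0$.} Here $(m_k-1)u_k\to-\sigma$, so $|u_k|\to\infty$. From (\ref{eq:three}) and (\ref{eq:tau}),
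\[
|u_{k+1}|\sim|u_k/\tau_k|,\qquad\tau_{k+1}\sim\tau_k/u_k^2,\qquad\kappa_k\sim\sigma/|u_k|\to0 .
\]
Consequently, $|u_{k+2}|\sim u_{k+1}^2|u_k|$. The numbers $\epsilon_k:=\log|u_{k+1}|-(1+\sqrt2)\log|u_k|$ thus satisfy $\epsilon_{k+1}=(1-\sqrt2)\epsilon_k+o(1)$, so they tend to zero. Hence $\log\kappa_{k+1}/\log\kappa_k\to1+\sqrt2$. By the Stolz--Ces\`aro theorem, $\log\|s^{(k+1)}\|_U/\log\|s^{(k)}\|_U$ has the same limit. Finally, (\ref{eq:rplus}) gives $\|x^{(k+1)}-x^*\|_U=O(|\ell_k|)=o(\|s^{(k)}\|_U)$. Therefore $\|x^{(k)}-x^*\|_U\sim\|s^{(k)}\|_U$, which proves (c).

\emph{The exceptional set.} In case (b), $(u_k,m_k)$ tends to the fixed point $(0,1)$ of the rational map $T:(u,m)\mapsto(u_+,m_+)$. The Jacobian of $T$ there is $\left(\begin{smallmatrix}-1&1/\sigma\\\sigma&0\end{smallmatrix}\right)$, with eigenvalues $(-1\pm\sqrt5)/2$, so the fixed point is a hyperbolic saddle. By the stable manifold theorem \citep{shub}, there is a $C^1$ curve $\Gamma$ that eventually contains every orbit converging to $(0,1)$.

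For $k\ge2$, the map $T_k:(x^{(1)},B^{(1)})\mapsto(u_k,m_k)$ is rational. Indeed, $m_k=\det B^{(k)}/\det U$, and the basis $(e,v)$ depends linearly on $s^{(k-1)}$ up to a common scalar factor. In a fixed basis in which $U$ is as in (\ref{eq:frame}), consider the initial pairs with $B^{(1)}=\diag(1,m)$ and $s^{(1)}=(u,1)$. On them, $T_k=T^{k-1}$, which is a local diffeomorphism at $(0,1)$. Hence $T_k$ is a submersion at one point, and so it is a submersion outside a proper algebraic subset. Thus $T_k^{-1}(\Gamma)$ is a null set for each $k$, and case (b) occurs only on a null set.

Similarly, $r^{(k)}$ is a rational function of the initial pair, and it is not identically zero by Theorem \ref{thm:lower}(i). Hence case (a) also occurs only on a null set.
\end{proof}

For comparison, let $\sigma=0$, and consider a run that does not stop. Formula (\ref{eq:map}) still holds, and it gives $uu_+=m_+$ and $m_+-1=(m-1)u^2/(u^2+m)$. Thus $m_k$ moves monotonically toward $1$. Since $\min\{|u_k|,|u_{k+1}|\}$ is bounded, $m_k\to1$ at least geometrically. Then $u_{k+2}/u_k=m_{k+2}/m_{k+1}$ shows that $|u_k|$ is bounded away from zero and infinity. Therefore $\kappa_k=\Theta(|m_k-1|)=\exp(-\Theta(k))$. By (\ref{eq:rplus}), the error is again asymptotic to the step length, which is $\exp(-\Theta(k^2))$.

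\end{document}
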